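\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tcf}{\hat\theta_0^{\mathrm{cf}}}

\title{Causal Mediation Analysis with High-Dimensional Surrogates:\\
A Short Proof of Identification and Asymptotic Normality}
\author{Claude}
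\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When mediators and confounders are latent factors behind many noisy measurements,
mediation effects can be estimated by regressing on principal component scores.
Yadav, Bo, Ghassami and Mukherjee (2026) proved that their cross-fitted estimator
of this kind, FARMA, is asymptotically normal with the oracle variance even if too
many components are retained. Their proof takes about thirty pages, largely because
the surplus components make the Gram matrices nearly singular. We give a short,
self-contained proof. The estimator is invariant under linear changes of the scores,
and one QR decomposition turns the surplus components into additional factors of
unit variance and zero coefficient. Both regressions then become well-conditioned
errors-in-variables regressions, which a single application of the normal equations
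handles. The same calculation yields the identification theorem. Fourth moments
replace sub-Gaussian tails, and the numbers of surrogates need only grow faster
than $\sqrt n$ instead of $n$, a relaxation that the original paper left open.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Mediation Analysis; Latent Factor
Models; Overestimated Number of Factors; Errors in Variables}

\section{Introduction}\label{sec:intro}

Mediation analysis splits the effect of a treatment into a part that passes through
a mediator and a part that does not \citep{robins1992,imai2010}. If the mediator and
the confounders are seen only through many noisy surrogates, it is natural to
replace them by estimated factors. Regression on estimated factors is well
understood when their number is known. With $n$ observations and $p$ surrogates,
factor estimation is negligible if $\sqrt n/p\to0$ \citep{bai2006}, and can cause a
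bias otherwise \citep{goncalves2014}. The case of an overestimated number of factors
has been studied for panel regressions \citep{moon2015,karabiyik2017}, for
projections on external or pre-trained weights \citep{fan2022,fan2024}, and for
principal components without sample splitting \citep{liao2026}.

\citet{yadav2026} brought these tools to mediation with Factor-Adjusted Regression
for Mediation Analysis (FARMA). They proved an approximate identification theorem,
and an asymptotic normality theorem which says that FARMA is first-order equivalent
to the estimator that sees the latent factors. The obstacle is that surplus scores
have vanishing variance, so their fitted coefficients can diverge, and these
coefficients are passed from a first regression to a second. The original proof of
normality, the only one we know, overcomes this with seven lemmas, Schur complement
expansions of the nearly singular Gram matrices, and a term-by-term analysis of each
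stage.

We remove the obstacle before doing any probability. The estimator does not change
when either block of scores is multiplied by an invertible matrix $T$, and $T$ can
be chosen so that
\[
T\times(\text{scores})=
\begin{pmatrix}\text{true factors}\\ \text{noise with identity covariance}\end{pmatrix}
+\begin{pmatrix}\text{error with variance }O(1/p)\\ 0\end{pmatrix},
\]
with the two vectors on the right uncorrelated. The first vector obeys the original
structural equations, with zeros appended to the coefficients. An overestimated
model is thus a correctly specified model with more factors. Rotating and rescaling
surplus factor estimates is an idea of \citet{karabiyik2017}, and it appears in
auxiliary lemmas of \citet{yadav2026}. Our step is to choose the transformation that
makes the error uncorrelated with all the new factors, and to carry the whole
two-stage problem into these coordinates. This has three consequences.

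\medskip\noindent\textbf{Identification.}
The identification bound follows, in a slightly sharper form, from the classical
attenuation formula for a regression with measurement error.

\medskip\noindent\textbf{Estimation.}
Asymptotic normality follows from one least squares expansion that serves both
stages. The proof, including the analysis of the principal components, uses only
elementary linear algebra, the inequalities of Markov and Chebyshev, and Lyapunov's
central limit theorem. No result of \citet{yadav2026} is invoked.

\medskip\noindent\textbf{Weaker conditions.}
With $p$ and $q$ surrogates for the covariates and mediators, the argument needs
only $(p\wedge q)/\sqrt n\to\infty$. \citet[Section~5]{yadav2026} assume
$(p\wedge q)/n\to\infty$ and suggest this relaxation as future work. An example shows
that the new condition is sharp.

\medskip\noindent
Section~\ref{sec:model} recalls the model. Section~\ref{sec:id} states the
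identification theorem, Section~\ref{sec:alg} describes the estimator, and
Section~\ref{sec:theory} states the normality theorem. Section~\ref{sec:conc}
concludes. The complete proof of normality consists of Appendices~\ref{app:support},
\ref{app:pca} and~\ref{app:clt}.

\section{Model Setting}\label{sec:model}

We use the model of \citet{yadav2026}. One observes a treatment $A\in\{0,1\}$, an
outcome $Y\in\R$, and surrogates $X\in\R^p$ and $M\in\R^q$ for latent covariates
$f_X\in\R^{\bar p}$ and latent mediators $f_M\in\R^{\bar q}$. On the event $A=a$,
\begin{equation}\label{eq:sem}
f_M=\delta_a+B_af_X+u_{XM,a},\qquad
Y=\alpha_a+\beta_a^\top f_X+\gamma_a^\top f_M+\epsilon_a,
\end{equation}
and in both arms
\begin{equation}\label{eq:meas}
X=\Gamma_Xf_X+u_X,\qquad M=\Gamma_Mf_M+u_M .
\end{equation}
The covariates are centered, $\E f_X=0$, and the parameter of interest is
\[
\theta_0=\alpha_1+\gamma_1^\top\delta_0 .
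\]
Under consistency, positivity and sequential exchangeability, the mediation formula
of \citet{imai2010} equates the cross-world mean $\E[Y^{(1,f_M^{(0)})}]$ with
$\E[\alpha_1+\beta_1^\top f_X+\gamma_1^\top(\delta_0+B_0f_X)]=\theta_0$. These causal
assumptions give $\theta_0$ its meaning and play no further role.

\medskip\noindent\textbf{Notations.}
We write $(x;y)$ for stacked column vectors, $e_1$ for the first standard basis
vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\nu_{\min}$ for the
smallest singular value. Put $\pi_a=P(A=a)$, $\E_a=\E[\,\cdot\mid A=a]$, and
\[
f_1=(1;f_X;f_M),\qquad f_{X1}=(1;f_X),\qquad
\Omega_1=\E_1[f_1f_1^\top],\qquad \Omega_{X0}=\E_0[f_{X1}f_{X1}^\top].
\]
The constants $0<c<C<\infty$ in the assumptions do not depend on $n,p,q$, although
the distributions may. We write $x\lesssim y$ if $x\le C_*y$, where $C_*$ depends
only on $c$, $C$ and the true and working numbers of factors.

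\section{Identification}\label{sec:id}

The following conditions are contained in those of \citet[Sections~2--3]{yadav2026}.

\begin{assumption}[Latent factors, errors and parameters]\label{as:basic}
The dimensions $\bar p,\bar q$ are fixed, $0<\pi_1<1$, and for each $a\in\{0,1\}$:
\begin{enumerate}
\item[(i)] $(f_X,A)$, $\epsilon_a$, $u_{XM,a}$, $u_X$ and $u_M$ are mutually
independent, and the last four have mean zero;
\item[(ii)] $\|\E_a(f_X;f_M)\|\le C$, and the eigenvalues of
$\Cov((f_X;f_M)\mid A=a)$, $\Cov(u_X)$ and $\Cov(u_M)$ lie in $[c,C]$;
\item[(iii)] $\alpha_a,\beta_a,\gamma_a,\delta_a$ and $B_a$ have norm at most $C$.
\end{enumerate}
\end{assumption}

\begin{definition}[Full-projection matrices]\label{def:proj}
A matrix $W_X=\sqrt p\,V_X\in\R^{p\times\tilde p}$ is a \emph{full-projection matrix}
if the eigenvalues of $V_X^\top V_X$ lie in $[c,C]$ and
$H_X=p^{-1}W_X^\top\Gamma_X$ has rank $\bar p$. Its scores and noise level are
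\[
\hat f_X=p^{-1}W_X^\top X,\qquad \rho_X=\frac1{p\,\nu_{\min}^2(H_X)} .
\]
We define $W_M=\sqrt q\,V_M\in\R^{q\times\tilde q}$, $H_M$, $\hat f_M$ and $\rho_M$ in
the same way, and set $\rho=\rho_X+\rho_M$.
\end{definition}

Let $L=(1;\hat f_X;\hat f_M)$ and $Q=(1;\hat f_X)$. The \emph{outcome regression} is
the least squares regression of $Y$ on $L$ in arm $1$. The \emph{bridge regression}
is that of the vector $\hat f_M$ on $Q$ in arm $0$. Their coefficients, a vector
$\tilde b_1\in\R^{1+\tilde p+\tilde q}$ and a matrix
$\tilde b_0\in\R^{(1+\tilde p)\times\tilde q}$, are combined into
\begin{equation}\label{eq:Theta}
\Theta(\tilde b_1,\tilde b_0)=e_1^\top\tilde b_1+e_1^\top\tilde b_0\,\tilde\gamma,
\qquad \tilde\gamma=\text{the last $\tilde q$ entries of }\tilde b_1 .
\end{equation}
The observed-data parameter of \citet{yadav2026} is
\[
\theta_{0,p,q}=\Theta\bigl(\E_1[LL^\top]^{-1}\E_1[LY],\
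\E_0[QQ^\top]^{-1}\E_0[Q\hat f_M^\top]\bigr).
\]

\begin{theorem}\label{thm:id}
Under Assumption~\ref{as:basic}, for any full-projection matrices, $\theta_{0,p,q}$
is well defined and
\[
|\theta_{0,p,q}-\theta_0|\le C_*(\rho_X+\rho_M),
\]
where $C_*$ depends only on $c$ and $C$.
\end{theorem}

This implies Theorem~3.1 of \citet{yadav2026}, whose bound has an extra factor
$1+\rho_X$. The proof is in Appendix~\ref{app:id}.

\section{The FARMA Algorithm}\label{sec:alg}

We analyze Algorithm~1 of \citet{yadav2026} without modification. Split the $n$
observations, independently of the data, into folds $\mathcal D_1,\mathcal D_2$ with
$|\mathcal D_k|/n\to1/2$.

\begin{enumerate}
\item On the training fold $\mathcal D_1$, take for $V_X$ and $V_M$ the leading
$\tilde p$ and $\tilde q$ orthonormal eigenvectors of the sample covariance matrices
of $X$ and $M$.
\item On the regression fold $\mathcal D_2$, compute the scores and fit the outcome
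and bridge regressions. Call the fitted coefficients $\hat b_1$ and $\hat b_0$, and
set $\hat\theta_0^{(1)}=\Theta(\hat b_1,\hat b_0)$.
\item Exchange the folds to get $\hat\theta_0^{(2)}$, and return
$\tcf=\frac12(\hat\theta_0^{(1)}+\hat\theta_0^{(2)})$.
\end{enumerate}

Let $\hat\gamma$ denote the last $\tilde q$ entries of $\hat b_1$. The original
description regresses the scalar $\hat f_M^\top\hat\gamma$ on $Q$. By linearity its
intercept is $e_1^\top\hat b_0\hat\gamma$, so the two descriptions agree. If a sample
Gram matrix is singular, the estimator may be defined arbitrarily. We show below
that this has vanishing probability.

\section{Theoretical Analysis}\label{sec:theory}

\begin{assumption}[Sampling, moments and nondegeneracy]\label{as:mom}
The observations are independent copies of the model. For $a\in\{0,1\}$ we have
$\pi_a\ge c$ and $\Var(\epsilon_a)\ge c$, and $\E(v^\top x)^4\le C$ for every
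$x\in\{f_X,u_X,u_M,u_{XM,a},\epsilon_a\}$ and every unit vector $v$.
\end{assumption}

\begin{assumption}[Dimensions and loadings]\label{as:dim}
The working dimensions $\tilde p\ge\bar p$ and $\tilde q\ge\bar q$ do not change with
$n$, while $p\wedge q\to\infty$. Moreover $\Gamma_X^\top\Gamma_X\succeq cpI$ and
$\Gamma_M^\top\Gamma_M\succeq cqI$.
\end{assumption}

Both assumptions follow from those of \citet{yadav2026}, who also require
sub-Gaussian tails, bounded rows of the loading matrices, $\log(p\vee q)=o(n)$ and
$n=o(p\wedge q)$. We first record that the principal components retain the factors.

\begin{proposition}\label{prop:pca}
Under Assumptions~\ref{as:basic}, \ref{as:mom} and~\ref{as:dim}, the matrices computed
on a training fold satisfy $\nu_{\min}^2(H_X)\ge c/2$ and $\nu_{\min}^2(H_M)\ge c/2$
with probability $1-O(n^{-1}+p^{-1}+q^{-1})$.
\end{proposition}

To state the main theorem, let $a_1=(1;0_{\bar p};\delta_0)$ and
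$\eta=\gamma_1^\top u_{XM,0}$, and define
\[
h_1=a_1^\top\Omega_1^{-1}f_1,\qquad h_0=e_1^\top\Omega_{X0}^{-1}f_{X1},\qquad
\xi_1=h_1\epsilon_1,\qquad \xi_2=h_0\eta,
\]
\[
\psi=\frac{A}{\pi_1}\,\xi_1+\frac{1-A}{\pi_0}\,\xi_2,\qquad
\sigma^2=\E\psi^2=\frac{\E_1\xi_1^2}{\pi_1}+\frac{\E_0\xi_2^2}{\pi_0}.
\]

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Under Assumptions~\ref{as:basic}, \ref{as:mom} and~\ref{as:dim},
\begin{equation}\label{eq:main}
\sqrt n\,(\tcf-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_p(1)
+O_p\Bigl(\frac{\sqrt n}{p\wedge q}\Bigr),
\end{equation}
and $\sigma^2$ is bounded away from zero and infinity. If
$(p\wedge q)/\sqrt n\to\infty$, and in particular if $(p\wedge q)/n\to\infty$, the
last term is $o_p(1)$ and
\[
\sqrt n\,(\tcf-\theta_0)/\sigma\xrightarrow{d}N(0,1).
\]
\end{theorem}

When $\sigma$ does not vary with $n$, the conclusion reads
$\sqrt n(\tcf-\theta_0)\to_dN(0,\sigma^2)$. Theorem~\ref{thm:clt} therefore contains
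the normality theorem of \citet[Section~5]{yadav2026}, with the same estimator,
influence function and variance.

The method also covers their variance estimator. On each regression fold, let
$\hat G_1$ be the average of $L_iL_i^\top$ over the treated units, and $\hat G_0$ the
average of $Q_iQ_i^\top$ over the controls. Put
\begin{align*}
\hat h_1&=(1;0_{\tilde p};\hat b_0^\top e_1)^\top\hat G_1^{-1}L, &
\hat\epsilon_1&=Y-\hat b_1^\top L,\\
\hat h_0&=e_1^\top\hat G_0^{-1}Q, &
\hat\eta&=\hat\gamma^\top(\hat f_M-\hat b_0^\top Q).
\end{align*}
With the sample proportions $\hat\pi_a$, let
$\hat\psi=A\hat h_1\hat\epsilon_1/\hat\pi_1+(1-A)\hat h_0\hat\eta/\hat\pi_0$ and
$\hat\sigma^2=n^{-1}\sum_i\hat\psi_i^2$.

\begin{lemma}[Variance estimation]\label{lem:var}
Under Assumptions~\ref{as:basic}, \ref{as:mom} and~\ref{as:dim},
$\hat\sigma^2-\sigma^2=o_p(1)$.
\end{lemma}

Hence $\tcf\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ has asymptotic coverage $1-\alpha$
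when $(p\wedge q)/\sqrt n\to\infty$. Appendix~\ref{app:sharp} shows that this
condition on $p\wedge q$ cannot be weakened.

\section{Conclusion and Future Work}\label{sec:conc}

The near-singularity caused by surplus components belongs to the coordinates in which
FARMA is computed. The estimator does not depend on those coordinates, and in better
ones its theory is that of least squares with a small measurement error.

Our argument relies on cross-fitting, which makes the projection independent of the
regression sample, and we have kept the working dimensions fixed. It would be useful
to lift either restriction. Equation~\eqref{eq:bias} below gives the leading bias
explicitly, and estimating it might permit inference with fewer than $\sqrt n$
surrogates.

\begin{thebibliography}{99}\small

\bibitem[Bai and Ng(2006)]{bai2006}
J.~Bai and S.~Ng. Confidence intervals for diffusion index forecasts and inference
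for factor-augmented regressions. \emph{Econometrica}, 74:1133--1150, 2006.

\bibitem[Bartlett(1937)]{bartlett1937}
M.~S. Bartlett. The statistical conception of mental factors.
\emph{British Journal of Psychology}, 28:97--104, 1937.

\bibitem[Fan and Gu(2024)]{fan2024}
J.~Fan and Y.~Gu. Factor augmented sparse throughput deep ReLU neural networks for
high dimensional regression. \emph{Journal of the American Statistical Association},
119, 2024. arXiv:2210.02002.

\bibitem[Fan and Liao(2022)]{fan2022}
J.~Fan and Y.~Liao. Learning latent factors from diversified projections and its
applications to over-estimated and weak factors. \emph{Journal of the American
Statistical Association}, 117, 2022. arXiv:1908.01252.

\bibitem[Fuller(1987)]{fuller1987}
W.~A. Fuller. \emph{Measurement Error Models}. Wiley, 1987.

\bibitem[Gon\c{c}alves and Perron(2014)]{goncalves2014}
S.~Gon\c{c}alves and B.~Perron. Bootstrapping factor-augmented regression models.
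\emph{Journal of Econometrics}, 182:156--173, 2014.

\bibitem[Imai et~al.(2010)]{imai2010}
K.~Imai, L.~Keele, and T.~Yamamoto. Identification, inference and sensitivity
analysis for causal mediation effects. \emph{Statistical Science}, 25:51--71, 2010.

\bibitem[Karabiyik et~al.(2017)]{karabiyik2017}
H.~Karabiyik, S.~Reese, and J.~Westerlund. On the role of the rank condition in CCE
estimation of factor-augmented panel regressions. \emph{Journal of Econometrics},
197:60--64, 2017.

\bibitem[Liao et~al.(2026)]{liao2026}
Y.~Liao, X.~Tong, W.~Wang, and D.~Xiu. Fixed-order PCA: Theory for overestimated
factor models. arXiv:2605.18448, 2026.

\bibitem[Luo et~al.(2021)]{luo2021}
Y.~Luo, R.~Han, and A.~R. Zhang. A Schatten-$q$ low-rank matrix perturbation analysis
via perturbation projection error bound. \emph{Linear Algebra and its Applications},
630, 2021. arXiv:2008.01312.

\bibitem[Moon and Weidner(2015)]{moon2015}
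H.~R. Moon and M.~Weidner. Linear regression for panel with unknown number of factors
as interactive fixed effects. \emph{Econometrica}, 83:1543--1579, 2015.

\bibitem[Robins and Greenland(1992)]{robins1992}
J.~M. Robins and S.~Greenland. Identifiability and exchangeability for direct and
indirect effects. \emph{Epidemiology}, 3:143--155, 1992.

\bibitem[Yadav et~al.(2026)]{yadav2026}
H.~Yadav, S.~Bo, A.~Ghassami, and D.~Mukherjee. Causal mediation analysis with
high-dimensional surrogates: Identification, estimation and inference under latent
factor models. arXiv:2611.03167, 2026.

\end{thebibliography}

\appendix

\section{Supporting Results}\label{app:support}

In this appendix Assumption~\ref{as:basic} holds, $W_X$ and $W_M$ are nonrandom
full-projection matrices, and implied constants depend only on $c$ and $C$.

\subsection{A Change of Coordinates}

\begin{lemma}\label{lem:qr}
There are nonrandom matrices $T_X$, $R_X$ and $K_X$, the first two invertible, such
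that
\[
T_X\hat f_X=g_X+r_X,\qquad g_X=(f_X;w_X),\qquad r_X=(R_X^{-1}s_X;0),
\]
where $(s_X;w_X)=K_X^\top u_X$ has covariance $I_{\tilde p}$, $\|K_X\|\lesssim1$ and
$\|R_X^{-1}\|^2\lesssim\rho_X$. The same holds for $M$.
\end{lemma}

\begin{proof}
Drop the subscript. The matrix $S=V^\top\Cov(u)V$ is positive definite, with
$\|S\|\le C^2$. Take a QR decomposition
\[
S^{-1/2}V^\top\Gamma=\mathsf O\begin{pmatrix}R\\0\end{pmatrix},
\qquad \mathsf O\text{ orthogonal},\quad R\in\R^{\bar p\times\bar p}.
\]
Since $V^\top\Gamma=\sqrt p\,H$, we have $\nu_{\min}(R)\ge\sqrt p\,\nu_{\min}(H)/C$.
Set $K=VS^{-1/2}\mathsf O$. Then $K^\top\Cov(u)K=I$, which also gives
$\|K\|^2\le1/c$. By \eqref{eq:meas},
\[
\sqrt p\,\mathsf O^\top S^{-1/2}\hat f=K^\top X=(Rf+s;\,w).
\]
Multiplying the first block by $R^{-1}$ completes the proof. (If $\tilde p=\bar p$,
the block $w$ is empty.)
\end{proof}

Replace $\hat f_X$ and $\hat f_M$ by $T_X\hat f_X$ and $T_M\hat f_M$ in both
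regressions. In the population and in any sample, this preserves the invertibility of
the Gram matrices and the intercept $e_1^\top\tilde b_1$. It sends $\tilde\gamma$ to
$T_M^{-\top}\tilde\gamma$ and the intercept row $e_1^\top\tilde b_0$ to
$e_1^\top\tilde b_0T_M^\top$. Hence it leaves \eqref{eq:Theta} unchanged, and
\emph{from now on all regressions use the transformed scores.}

\subsection{The Two Regressions}

The regression in arm $a$ has response $y_a$ and regressor $z_a=g_a+r_a$, as listed
below. The table also defines a coefficient $b_a$ and a noise $\zeta_a$.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Outcome regression ($a=1$) & Bridge regression ($a=0$)\\
\midrule
$y_a$ & $Y$ & $g_M+r_M$\\
$g_a$ & $(1;f_X;w_X;f_M;w_M)$ & $(1;f_X;w_X)$\\
$r_a$ & $(0;r_X;r_M)$ & $(0;r_X)$\\[2pt]
$b_a$ & $(\alpha_1;\beta_1;0;\gamma_1;0)$ &
$\begin{pmatrix}\delta_0&B_0&0\\0&0&0\end{pmatrix}^{\!\top}$\\[8pt]
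$\zeta_a$ & $\epsilon_1$ & $(u_{XM,0};w_M)+r_M$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:eiv}
Let $G_a=\E_a[g_ag_a^\top]$ and $D_a=\E_a[r_ar_a^\top]$. Conditionally on $A=a$:
\begin{enumerate}
\item[(i)] $y_a=b_a^\top g_a+\zeta_a$, where $\|b_a\|\lesssim1$ and $\zeta_a$ is
centered and independent of $(g_a,r_a)$;
\item[(ii)] $\E_a[g_ar_a^\top]=0$ and $\|D_a\|\lesssim\rho$;
\item[(iii)] if the $w$-coordinates are listed last, $G_1=\diag(\Omega_1,I)$ and
$G_0=\diag(\Omega_{X0},I)$; moreover $\|G_a\|+\|G_a^{-1}\|\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The equation in (i) restates \eqref{eq:sem}. Given $A=0$, the noise $\zeta_0$ is
linear in $(u_{XM,0},u_M)$, while $(g_0,r_0)$ is a function of $(f_X,u_X)$. Given
$A=1$, the pair $(g_1,r_1)$ is a function of $(f_X,u_{XM,1},u_X,u_M)$. So (i) follows
from Assumption~\ref{as:basic}.

Given $A=a$, the vector $(s_X;w_X;s_M;w_M)$ is centered, has identity covariance, and
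is independent of $(f_X,f_M)$. Together with Lemma~\ref{lem:qr}, this gives (ii) and
the block forms in (iii). Finally, each of $\Omega_1$ and $\Omega_{X0}$ equals
\[
\begin{pmatrix}1&0\\ \mu&I\end{pmatrix}
\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix}
\begin{pmatrix}1&\mu^\top\\0&I\end{pmatrix},
\]
where $\mu$ and $\Sigma$ are the conditional mean and covariance of the relevant
factors. These three matrices and their inverses are bounded by
Assumption~\ref{as:basic}(ii).
\end{proof}

Let $\ell=(1;0;0;\delta_0;0)$, partitioned like $g_1$. Then
$\Theta(\tilde b_1,b_0)=\ell^\top\tilde b_1$ and $\ell^\top b_1=\theta_0$. For all
$\tilde b_1$ and $\tilde b_0$ we therefore have the exact identity
\begin{equation}\label{eq:split}
\Theta(\tilde b_1,\tilde b_0)-\theta_0
=\ell^\top(\tilde b_1-b_1)+e_1^\top(\tilde b_0-b_0)\,\tilde\gamma .
\end{equation}

\section{Proof of Theorem~\ref{thm:id}}\label{app:id}

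By Lemma~\ref{lem:eiv}, $\E_a[z_az_a^\top]=G_a+D_a\succeq G_a\succ0$ and
$\E_a[z_ay_a^\top]=G_ab_a$. The population coefficients thus exist and are given by
the attenuation formula \citep[cf.][]{fuller1987}
\[
b_a^*=(G_a+D_a)^{-1}G_ab_a=b_a-(G_a+D_a)^{-1}D_ab_a .
\]
Since $\|(G_a+D_a)^{-1}\|\le\|G_a^{-1}\|\lesssim1$, the first expression gives
$\|b_a^*\|\lesssim1$ and the second gives $\|b_a^*-b_a\|\lesssim\rho$. Now apply
\eqref{eq:split} with $\tilde b_a=b_a^*$. \qed

\section{Asymptotic Analysis}

\subsection{Proof of Proposition~\ref{prop:pca}}\label{app:pca}

We treat $X$ and drop the subscript. The argument does not use $\E f=0$, so it
applies to $M$ as well. Let $\mathbf X=\mathbf F\Gamma^\top+\mathbf U$ have the $m$
training observations as rows, let $J=I-m^{-1}\mathbf 1\mathbf 1^\top$ be the
centering projection, and let $\Pi=I-VV^\top$. Then $\|J\mathbf X\Pi\|$ is the
$(\tilde p+1)$th singular value of $J\mathbf X$. By the Eckart--Young--Mirsky theorem,
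this is the operator-norm distance from $J\mathbf X$ to the matrices of rank at most
$\tilde p$. One such matrix is $J\mathbf F\Gamma^\top$, so
$\|J\mathbf X\Pi\|\le\|\mathbf U\|$. As in \citet[Theorems~2 and~5]{luo2021}, we
deduce
\begin{equation}\label{eq:ey}
\nu_{\min}(J\mathbf F)\,\|\Gamma^\top\Pi\|\le\|J\mathbf F\Gamma^\top\Pi\|
\le\|J\mathbf X\Pi\|+\|J\mathbf U\Pi\|\le2\|\mathbf U\| .
\end{equation}
The vector $f$ has fixed dimension and bounded fourth moments, and
$\Cov(f)\succeq\E\Cov(f\mid A)\succeq cI$. Chebyshev's inequality, applied to its
sample covariance, gives $\nu_{\min}^2(J\mathbf F)\ge cm/2$ with probability
$1-O(1/m)$. Next,
\[
\E\|\mathbf U\|^4\le\E\|\mathbf U\mathbf U^\top\|_F^2
=m\,\E\|u\|^4+m(m-1)\operatorname{tr}\{\Cov(u)^2\}\lesssim mp^2+m^2p .
\]
By Markov's inequality, $\|\mathbf U\|^2\le c^2mp/16$ with probability
$1-O(1/m+1/p)$. On these two events \eqref{eq:ey} gives
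$\|\Gamma^\top\Pi\|^2\le cp/2$, and so
$pH^\top H=\Gamma^\top\Gamma-\Gamma^\top\Pi\Gamma\succeq(cp/2)I$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

Put $\tau=1/p+1/q$ and $\kappa=n^{-1/2}+\tau$. Both tend to zero. Fix a regression
fold $\mathcal D$ of size $m$, and condition on the split and on a training fold for
which the bounds of Proposition~\ref{prop:pca} hold. Appendix~\ref{app:support} then
applies with $\rho\lesssim\tau$. The constants below do not depend on the training
fold, and the excluded training folds have vanishing probability. Hence all $O_p$ and
$o_p$ statements also hold unconditionally.

\medskip\noindent\textbf{Step 1: Sample moments.}
For a matrix-valued function $\phi$ of one observation, of fixed dimensions, let
$\Eh_a\phi=(m\pi_a)^{-1}\sum_{i\in\mathcal D}\mathbf 1(A_i=a)\phi_i$. This is an
average of i.i.d.\ terms with mean $\E_a\phi$, so Chebyshev's inequality gives
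\begin{equation}\label{eq:cheb}
\Eh_a\phi=\E_a\phi+O_p\Bigl(\sqrt{\E_a\|\phi\|^2/n}\Bigr).
\end{equation}
By Assumption~\ref{as:mom}, \eqref{eq:sem} and Lemma~\ref{lem:qr},
\begin{equation}\label{eq:four}
\E_a\|g_a\|^4+\E_a\|\zeta_a\|^4\lesssim1,\qquad
\E_a\|r_X\|^4+\E_a\|r_M\|^4\lesssim\tau^2 .
\end{equation}

\noindent\textbf{Step 2: One expansion for both regressions.}
Since $y_a-b_a^\top z_a=\zeta_a-b_a^\top r_a$, the normal equations read
\[
\Eh_a[z_az_a^\top]\,(\hat b_a-b_a)
=\Eh_a[g_a\zeta_a^\top]+\Eh_a[r_a\zeta_a^\top-z_ar_a^\top b_a].
\]
We apply \eqref{eq:cheb} to the three averages. Lemma~\ref{lem:eiv} supplies their
means, and \eqref{eq:four} with the Cauchy--Schwarz inequality bounds the second
moments. This gives
\[
\Eh_a[z_az_a^\top]=G_a+O_p(\kappa),\qquad
\Eh_a[g_a\zeta_a^\top]=O_p(n^{-1/2}),\qquad
\Eh_a[r_a\zeta_a^\top-z_ar_a^\top b_a]=-D_ab_a+O_p\bigl(\sqrt{\tau/n}\bigr).
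\]
Because $\|G_a^{-1}\|\lesssim1$, the Gram matrix is invertible with probability
tending to one, and its inverse is $G_a^{-1}+O_p(\kappa)$. As
$\kappa^2+\sqrt{\tau/n}=o(\kappa)$, we obtain
\begin{equation}\label{eq:ols}
\hat b_a-b_a=G_a^{-1}\bigl(\Eh_a[g_a\zeta_a^\top]-D_ab_a\bigr)+o_p(\kappa)
=O_p(\kappa).
\end{equation}

\noindent\textbf{Step 3: The influence function.}
In particular $\hat\gamma=(\gamma_1;0)+O_p(\kappa)$. Replacing $\hat\gamma$ by
$(\gamma_1;0)$ in \eqref{eq:split} therefore costs $O_p(\kappa^2)$. The vectors $\ell$
and $e_1$ vanish on the $w$-coordinates, so Lemma~\ref{lem:eiv}(iii) gives
\[
\ell^\top G_1^{-1}g_1=h_1,\qquad e_1^\top G_0^{-1}g_0=h_0 .
\]
Also $\zeta_1=\epsilon_1$ and
$\zeta_0^\top(\gamma_1;0)=\eta+\gamma_1^\top R_M^{-1}s_M$. Given $A=0$, the variable
$h_0\gamma_1^\top R_M^{-1}s_M$ is centered with variance $O(\tau)$, so its average is
$O_p(\sqrt{\tau/n})$ by \eqref{eq:cheb}. Substitute \eqref{eq:ols} into
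\eqref{eq:split} and use $\Eh_1\xi_1+\Eh_0\xi_2=m^{-1}\sum_{i\in\mathcal D}\psi_i$.
The result is
\begin{equation}\label{eq:fold}
\Theta(\hat b_1,\hat b_0)-\theta_0=\frac1m\sum_{i\in\mathcal D}\psi_i
+\Delta+o_p(\kappa),
\end{equation}
where
\begin{equation}\label{eq:bias}
\Delta=-\ell^\top G_1^{-1}D_1b_1-e_1^\top G_0^{-1}D_0b_0\,(\gamma_1;0)=O(\tau).
\end{equation}

\noindent\textbf{Step 4: Cross-fitting and the limit.}
The $\psi_i$ do not involve the projections. They are i.i.d.\ and centered with
$\E\psi^4\lesssim1$, because within each arm $\xi_1$ or $\xi_2$ is a product of two
independent variables with bounded fourth moments, one of them centered. Each fold
sum is thus $O_p(\sqrt n)$. Since $n/(2m)\to1$, averaging \eqref{eq:fold} over the two
folds gives \eqref{eq:main}. Finally, $\sigma^2\lesssim1$, and $\|a_1\|\ge1$ gives
\[
\sigma^2\ge\E_1\xi_1^2=\Var(\epsilon_1)\,a_1^\top\Omega_1^{-1}a_1\gtrsim1 .
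\]
Lyapunov's theorem yields $(\sigma\sqrt n)^{-1}\sum_i\psi_i\to_dN(0,1)$, and
Slutsky's lemma finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

The change of coordinates multiplies both $L$ and $(1;0_{\tilde p};\hat b_0^\top e_1)$
by $\diag(1,T_X,T_M)$. It therefore leaves $\hat h_1$ unchanged, and likewise
$\hat h_0$, $\hat\epsilon_1$ and $\hat\eta$. In the new coordinates, Steps~1 and~2
above give $\hat G_a=G_a+o_p(1)$ and $\hat b_a=b_a+o_p(1)$. Hence each of the
differences $\hat h_1-h_1$ and $\hat\epsilon_1-\epsilon_1$ in arm $a=1$, and
$\hat h_0-h_0$ and $\hat\eta-\eta$ in arm $a=0$, is bounded in absolute value by
\[
o_p(1)\,(\|g_a\|+\|\zeta_a\|)+O_p(1)\,(\|r_X\|+\|r_M\|),
\]
with coefficients common to all observations in the fold. By \eqref{eq:four} and
Markov's inequality, these differences have empirical $L^4$ norm $o_p(1)$, while
$h_1,\epsilon_1,h_0,\eta$ have empirical $L^4$ norm $O_p(1)$. Together with
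$\hat\pi_a=\pi_a+o_p(1)$, the Cauchy--Schwarz inequality gives
$n^{-1}\sum_i(\hat\psi_i-\psi_i)^2=o_p(1)$. Chebyshev's inequality gives
$n^{-1}\sum_i\psi_i^2=\sigma^2+o_p(1)$, and the claim follows from the triangle
inequality. \qed

\section{Auxiliary Material: Sharpness of the Growth Condition}\label{app:sharp}

Take $\bar p=\tilde p=\bar q=\tilde q=1$ and $p=q\to\infty$, with all loadings equal
to one. Let $A$ be a fair coin, and let $f_X$ and all errors be standard Gaussian,
independent of each other and of $A$. Set $\gamma_1=\delta_1=1$ and all other
coefficients in \eqref{eq:sem} to zero. Assumptions~\ref{as:basic}, \ref{as:mom}
and~\ref{as:dim} hold, and
\[
b_0=0,\qquad \ell=e_1,\qquad D_1b_1=(0;0;R_M^{-2}),\qquad
G_1=\begin{pmatrix}1&0&1\\0&1&0\\1&0&2\end{pmatrix},\qquad (G_1^{-1})_{13}=-1 .
\]
Here $R_M^2=(V_M^\top\Gamma_M)^2\le q$, so \eqref{eq:bias} gives
$\Delta=R_M^{-2}\ge1/q$ on both folds. By \eqref{eq:fold},
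\[
\sqrt n\,(\tcf-\theta_0)\ge\frac1{\sqrt n}\sum_{i=1}^n\psi_i
+\{1+o_p(1)\}\frac{\sqrt n}{q}+o_p(1).
\]
In this model the centered normal limit therefore holds if and only if
$q/\sqrt n\to\infty$.

\section{Comparison to Related Literature}

\begin{enumerate}
\item \textbf{The original proof.}
\citet{yadav2026} expand the estimator in the coordinates of the raw scores. Like
\citet{fan2022}, they control an unbounded inverse Gram matrix by multiplying it by
the matrices $H_X$ and $H_M$. Their expansions of the intercept, the two parts of the
mediator coefficient and the bridge regression contain nineteen terms in all. They
whiten the surplus directions to bound some of these terms, and then return to the
raw coordinates. Here \eqref{eq:split} and \eqref{eq:ols} replace all four
expansions.

\item \textbf{The change of coordinates.}
The closest earlier idea is that of \citet{karabiyik2017}, who rotate cross-sectional
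averages in a panel and rescale the redundant ones to obtain a nonsingular second
moment matrix. Their rotation is built from the loadings alone, so the rescaled noise
may be correlated with the error in the leading block. In our setting that covariance
could be of order $p^{-1/2}$. Lemma~\ref{lem:qr} whitens before rotating, which makes
it zero and leaves only the $O(1/p+1/q)$ term $D_ab_a$ in \eqref{eq:ols}. The leading
block of $T_X\hat f_X$ is the weighted least squares factor score of
\citet{bartlett1937}, computed from $\hat f_X$. The analogy between surplus factors
and irrelevant regressors is drawn by \citet{moon2015}.

\item \textbf{The principal components.}
Projection on eigenvectors from a separate sample is used by \citet{fan2022} and
\citet{fan2024}. To justify it, \citet{yadav2026} combine sub-Gaussian matrix
concentration with the Davis--Kahan theorem. We use instead the known inequality
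\eqref{eq:ey}, proved above, and one moment calculation.

\item \textbf{Inference without sample splitting.}
\citet{liao2026} allow surplus components computed from the regression sample itself,
using local laws of random matrix theory. They study a different estimator, with
$p$ proportional to $n$, and their results neither imply nor follow from ours.
\end{enumerate}

\end{document}
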